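# Enclosures with Diameter within a Constant Factor of the Optimum for Linear Complementarity Problems with Interval H-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how closely the solution set $\Sigma$ of a linear complementarity problem with interval data can be enclosed if the interval matrix $[A]$ is an H-matrix with positive diagonal. Sizes are measured in a weighted maximum norm in which $[A]$ is strictly diagonally dominant. The limit of the total step method overestimates the largest norm of a solution by at most a factor 2, but it can overestimate the diameter of $\Sigma$ by an arbitrary factor. Our main result is a method whose enclosure has at most $3+\varepsilon$ times the diameter of $\Sigma$. For rational data it runs in time polynomial in the input length and $1/\varepsilon$. The factor does not depend on the dimension, the widths of the data or the margin of diagonal dominance. Unless P = NP, no polynomial-time method achieves a factor below $21/20$, or any constant factor in every component. For interval linear systems with matrices of the same class, every constant factor is NP-hard under the Unique Games Conjecture.

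*AMS Subject Classifications:* 90C33, 65G40, 68Q17.

*Keywords:* Linear complementarity problem, interval computation, H-matrix, total step method, overestimation, approximation algorithm.

## 1. Introduction

For a real $n\times n$ matrix $A$ and a vector $b$, the linear complementarity problem (LCP) asks for a vector $x$ with

$$x\ge o,\qquad Ax+b\ge o,\qquad x^T(Ax+b)=0. \tag{1}$$

Theory and applications can be found in [5]. If the data are only known to lie in an interval matrix $[A]$ and an interval vector $[b]$, one wants to enclose the solution set

$$\Sigma:=\{x:\ x \text{ satisfies (1) for some } A\in[A],\ b\in[b]\}.$$

This set is a union of up to $2^n$ polyhedra, and in general it is not convex.

In [2], Alefeld and Schäfer treated H-matrices $[A]$ with positive diagonal. They showed that the total step, single step and symmetric single step methods converge to one and the same enclosure $[x^*]$ of $\Sigma$. They also proved that $[x^*]$ is optimal for M-matrices, and gave an H-matrix for which it is not. This suggests the following question. *How far from optimal can $[x^*]$ be, and does some efficient method stay within an absolute constant of the optimum for all H-matrices with positive diagonal?*

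Further enclosure methods were given in [3] and [13], and matrix classes for interval LCPs were studied in [7]. For H-matrices, the perturbation bounds in [4] are governed by the inverse of the comparison matrix. An analogue of $[x^*]$ for implicit neural networks appears in [8]. For interval linear systems, [15] bounds the overestimation by factors that depend on the matrix, and [12] collects hardness results. We know of no polynomial-time enclosure of $\Sigma$ with a guarantee that holds uniformly for the matrices of [2].

Section 2 fixes the notation. In particular it fixes a weighted maximum norm in which $[A]$ is strictly diagonally dominant, and our guarantees refer to this norm. In Section 3 we show that $[x^*]$ overestimates the largest norm of a solution by at most a factor 2. For the diameter we obtain a bound that grows as the dominance weakens, and no constant bound exists.

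Section 4 contains the main result, Theorem 4.3. For rational data and fixed $\varepsilon>0$, an enclosure with at most $3+\varepsilon$ times the diameter of $\Sigma$ can be computed in polynomial time. The idea is to start the total step method with intersection from a box that may be too small to contain $\Sigma$. Its limit tells us where the complementarity conditions may be linearized. Linear programs then either prove an enclosure or lead, through a retraction onto $\Sigma$, to a solution which shows that the box must grow.

In Section 5 we show that, unless P = NP, the factor cannot be brought below $21/20$, the guarantee cannot hold componentwise, and the weights of the norm cannot be dropped. Under the Unique Games Conjecture, every constant factor is NP-hard for diagonally dominant interval linear systems. In this sense the complementarity problem is the easier of the two. Examples follow in Section 6.

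## 2. Preliminaries and notation

### 2.1. Intervals, H-matrices and the norm

We use interval arithmetic as in [1]. An interval vector is written $[x]=[\underline x,\overline x]$, with diameter $d([x])=\overline x-\underline x$ and midpoint $\operatorname{mid}[x]$. The zero vector is $o$, and $e$ is a vector of ones. Inequalities, maxima and minima of vectors are taken componentwise, and $\max\{o,[x]\}:=[\max\{o,\underline x\},\max\{o,\overline x\}]$. The median of three numbers is denoted by $\operatorname{med}$.

Throughout, $[A]=([a_{ij}])$ is an H-matrix with $\underline a_{ii}>0$ for all $i$. For a positive diagonal, the H-matrix property means that there is a vector $v>o$ with

$$\beta:=\max_i\ \frac{1}{\underline a_{ii}v_i}\sum_{j\ne i}\max\{|\underline a_{ij}|,|\overline a_{ij}|\}\,v_j<1. \tag{2}$$

We call such a vector *admissible*. One choice is $v=\langle[A]\rangle^{-1}e$, where $\langle[A]\rangle$ is the comparison matrix. We fix any admissible $v$ and put

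$$\|x\|:=\max_i |x_i|/v_i,\qquad \operatorname{diam}S:=\sup\{\|x-y\|:\ x,y\in S\}.$$

Thus $\operatorname{diam}\Sigma$ is the least value of $\|d([x])\|$ over all interval vectors $[x]\supseteq\Sigma$.

### 2.2. The total step method

Write $[A]=[D]-[R]$, where $[D]$ is the diagonal part, and let

$$f([x]):=\max\{o,[D]^{-1}([R][x]-[b])\}.$$

**Theorem 2.1** ([2], Theorem 3.1 and Remark 3.1). *For all $A\in[A]$ and $b\in[b]$, problem (1) has exactly one solution. The total step method $[x^{k+1}]=f([x^k])$ converges to the unique fixed point $[x^*]$ of $f$, and $\Sigma\subseteq[x^*]$.*

Replacing $[A]$ by $[A]\operatorname{diag}(v)$ multiplies $\Sigma$ and $[x^*]$ by $\operatorname{diag}(v)^{-1}$. **In Sections 2 to 4 we therefore assume $v=e$**, without loss of generality.

### 2.3. Endpoint vectors

We identify the signs $\pm$ with $\pm1$. Define

$$g_i^+(x):=-\frac{1}{\underline a_{ii}}\Big(\underline b_i+\sum_{j\ne i}\underline a_{ij}x_j\Big),\qquad g_i^-(x):=-\frac{1}{\overline a_{ii}}\Big(\overline b_i+\sum_{j\ne i}\overline a_{ij}x_j\Big),$$

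and $f_i^\sigma:=\max\{0,g_i^\sigma\}$ for $\sigma=\pm$. We write $g_i^\sigma(x)=c_i^\sigma+\sum_j r_{ij}^\sigma x_j$. By (2), $\sum_j|r_{ij}^\sigma|\le\beta$.

We use the familiar device of doubling the dimension (compare [8]). Let $J:=\{1,\dots,n\}\times\{+,-\}$. The *endpoint vector* $Z\in\mathbf R^J$ of an interval vector $[z]$ is given by

$$Z_{i,+}:=\overline z_i,\qquad Z_{i,-}:=-\underline z_i .$$

Endpoint vectors are always denoted by the corresponding capital letter. For a point $x$ this gives $X_{i,\sigma}=\sigma x_i$. Note that $[y]\subseteq[z]$ means $Y\le Z$, and that $d([z_i])=Z_{i,+}+Z_{i,-}$. For $Z\in\mathbf R^J$ put

$$G_{i,\sigma}(Z):=\sigma c_i^\sigma+\sum_{j:\,r_{ij}^\sigma>0}r_{ij}^\sigma Z_{j,\sigma}+\sum_{j:\,r_{ij}^\sigma<0}|r_{ij}^\sigma|\,Z_{j,-\sigma},$$

$$F_{i,+}(Z):=\max\{0,G_{i,+}(Z)\},\qquad F_{i,-}(Z):=\min\{0,G_{i,-}(Z)\}.$$

The map $G$ is affine. For a point $x$ we have $F_{i,\sigma}(X)=\sigma f_i^\sigma(x)$.

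**Lemma 2.1.** *a) If $\underline z\ge o$, then $F(Z)$ is the endpoint vector of $f([z])$. In particular, $f^-(x)\le f^+(x)$ for $x\ge o$.*

*b) If $Y\le Z+\mu e$ with $\mu\ge0$, then $G(Y)\le G(Z)+\beta\mu e$ and $F(Y)\le F(Z)+\beta\mu e$. In particular, $G$ and $F$ are monotone.*

*c) $\Sigma=\{x\ge o:\ f^-(x)\le x\le f^+(x)\}=\{x\ge o:\ X\le F(X)\}$.*

*Proof.* a) Since $\underline z\ge o$, the interval $[h]:=([R][z]-[b])_i$ has the endpoints $\overline h=\underline a_{ii}G_{i,+}(Z)$ and $\underline h=-\overline a_{ii}G_{i,-}(Z)$. The claim now follows from

$$\max\{0,[h]/[a_{ii}]\}=\big[\max\{0,\underline h/\overline a_{ii}\},\ \max\{0,\overline h/\underline a_{ii}\}\big].$$

b) The linear part of $G$ is nonnegative with row sums at most $\beta$. The functions $\max\{0,\cdot\}$ and $\min\{0,\cdot\}$ are monotone with Lipschitz constant 1.

c) A vector $x\ge o$ satisfies (1) if and only if $x_i=\max\{0,-(b_i+\sum_{j\ne i}a_{ij}x_j)/a_{ii}\}$ for all $i$. The right-hand side contains only data of row $i$, each of them once. Hence its range over the data is the interval $f(x)_i=[f_i^-(x),f_i^+(x)]$. The data of different rows can be chosen independently. □

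## 3. The overestimation of the total step method

Let $\hat x$ be the solution of (1) for $\underline A,\underline b$, and let $\check x$ be the solution for $\overline A,\overline b$. Then $\hat x=f^+(\hat x)$ and $\check x=f^-(\check x)$. We put

$$\delta:=\|\hat x-\check x\|\le\operatorname{diam}\Sigma .$$

For M-matrices, $[x^*]=[\check x,\hat x]$ by Theorem 3.2 of [2]. The next theorem shows how much of this survives for H-matrices.

**Theorem 3.1.** *Let $[A]$ be an H-matrix with positive diagonal, and let the norm and $\beta$ belong to an admissible vector.*

*a) $\|\overline x^*-\hat x\|\le\beta\|\hat x\|$. Hence*

$$\max_{x\in[x^*]}\|x\|\le(1+\beta)\max_{x\in\Sigma}\|x\|.$$

*If $\overline b\ge o$, then also $\|d([x^*])\|\le(1+\beta)\operatorname{diam}\Sigma$.*

*b) Every $x\in[x^*]$ satisfies $\|x-\hat x\|\le\delta/(1-\beta)$, and*

$$\|d([x^*])\|\le\frac{1+\beta}{1-\beta}\,\delta .$$

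*Proof.* Let $\mu:=\max_p(X^*_p-\hat X_p)\ge0$ and $\nu:=\max_p(X^*_p-\check X_p)\ge0$. We have $X^*=F(X^*)$, $\hat X_{i,+}=F_{i,+}(\hat X)$ and $\check X_{i,-}=F_{i,-}(\check X)$. Lemma 2.1 b) gives

$$0\le\overline x_i^*-\hat x_i\le\beta\mu,\qquad 0\le\check x_i-\underline x_i^*\le\beta\nu\qquad(i=1,\dots,n). \tag{3}$$

a) If $\mu>0$, then by (3) the maximum $\mu$ is attained at an index $(i,-)$, so that

$$\mu=\hat x_i-\underline x_i^*\quad\text{for some } i. \tag{4}$$

Since $\underline x^*\ge o$, we get $\mu\le\|\hat x\|$, and (3) proves the first two claims. If $\overline b\ge o$, then $o\in\Sigma$, so $\|\hat x\|\le\operatorname{diam}\Sigma$. Together with $d([x^*])\le\overline x^*$ this proves the third.

b) From (3) and (4) we obtain $\mu\le\delta+\beta\nu$. In the same way $\nu\le\delta+\beta\mu$. Hence $\mu,\nu\le\delta/(1-\beta)$, which gives the first claim. By (3), $d([x_i^*])\le\beta\mu+\delta+\beta\nu$, which gives the second. □

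**Remark 3.1.** By a), the norm is overestimated by at most a factor 2, however weak the dominance is. Example 6.1 shows that 2 cannot be lowered. Example 6.2 shows that the growth of order $1/(1-\beta)$ in b) does occur, already for a point matrix of order 2.

## 4. An enclosure within the factor $3+\varepsilon$

### 4.1. A retraction onto $\Sigma$

We first solve an auxiliary system. The proof adapts the parametric method of Pang and Chandrasekaran [16] to rows that switch between two affine functions.

**Lemma 4.1.** *Let $g_i^\sigma(x)=c_i^\sigma+\sum_jr_{ij}^\sigma x_j$ be arbitrary affine functions on $\mathbf R^n$. Put $f_i^\sigma:=\max\{0,g_i^\sigma\}$ and $s_i^\sigma:=1-\sum_j\max\{0,r_{ij}^\sigma\}$. Assume that, for all $i$ and $\sigma$,*

$$\sum_j|r_{ij}^\sigma|\le\beta<1,\qquad s_i^-\ge s_i^+,\qquad f_i^-(x)\le f_i^+(x)\ \text{ for } x\ge o. \tag{5}$$

*Then for each $y\ge o$ the system*

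$$x_i=\operatorname{med}\{f_i^-(x),\,y_i,\,f_i^+(x)\},\qquad i=1,\dots,n, \tag{6}$$

*has exactly one solution. It is nonnegative, and for rational data it can be computed in polynomial time.*

*Proof.* The median has Lipschitz constant 1 with respect to the maximum norm of its arguments. So the right-hand side of (6) is a contraction with nonnegative values. It remains to compute its fixed point.

For $\lambda\le0$ put $h_i^\sigma:=g_i^\sigma(x)+\lambda s_i^\sigma$, and note that $s_i^\sigma\ge1-\beta>0$. If $x\ge o$ and $h_i^->0$, then $g_i^-(x)>0$. By (5) this gives $g_i^+(x)\ge g_i^-(x)$ and then $h_i^+\ge h_i^-$. Thus

$$h_i^-\le\max\{0,h_i^+\}\qquad\text{for } x\ge o,\ \lambda\le0. \tag{7}$$

We assign to each row one of four types.

| Type | Equation | Conditions |
|---|---|---|
| 0 | $x_i=0$ | $h_i^+\le0$ |
| 1 | $x_i=h_i^+$ | $0\le h_i^+\le y_i$ |
| 2 | $x_i=y_i$ | $h_i^-\le y_i\le h_i^+$ |
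| 3 | $x_i=h_i^-$ | $y_i\le h_i^-$ |

If all equations and conditions hold, then $x\ge o$. If moreover $\lambda=0$, then $x$ solves (6), because $f^-(x)\le f^+(x)$.

For fixed types the equations form a nonsingular linear system, whose solution $x(\lambda)$ is affine in $\lambda$. Its derivative is the fixed point of a contraction whose components are either 0 or of the form $\xi\mapsto\sum_jr_{ij}^\sigma\xi_j+s_i^\sigma$. Every function of this form maps $[0,1]^n$ into $[1-\beta,1]$. Hence the derivative lies in $[0,1]^n$. It follows that *all* $h_i^\sigma$ increase along $x(\lambda)$, whatever the types are.

We start with all rows of type 0, with $x=o$, and with $\lambda:=\min\{0,\min_i(-c_i^+/s_i^+)\}$. Then all conditions hold. As $\lambda$ increases, only the upper bounds on $h_i^+$ (types 0 and 1) and on $h_i^-$ (type 2) can become violated. We increase $\lambda$, possibly by zero, until $\lambda=0$ or one of these bounds is attained.

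If $\lambda<0$, we raise the type of one row with an attained bound by one. The current $x$ satisfies the new equation and the new conditions. For the step from type 1 to type 2 this follows from (7), and for the other two steps it is immediate.

After at most $3n$ changes of type we reach $\lambda=0$. Each $x(\lambda)$ and each breakpoint is obtained from a linear system in the original data, so all numbers have polynomial length. □

The functions of Section 2.3 satisfy (5). The second condition holds because

$$\max\{0,-\overline a_{ij}\}/\overline a_{ii}\le\max\{0,-\underline a_{ij}\}/\underline a_{ii},$$

and the third holds by Lemma 2.1 a). For these functions we denote the solution of (6) by $P(y)$.

**Theorem 4.1.** *a) $P$ maps the nonnegative orthant into $\Sigma$, fixes every point of $\Sigma$, and satisfies $\|P(y)-P(y')\|\le\|y-y'\|$.*

*b) Let $\underline z\ge o$ and $m\ge\frac12\|d([z])\|$. Assume that each $p\in J$ satisfies at least one of the conditions*

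$$\text{(i)}\ \ Z_p\le F_p(Z),\qquad\qquad\text{(ii)}\ \ p=(i,+)\ \text{ and }\ \overline z_i\le m .$$

*Then the solution $x:=P(\operatorname{mid}[z])$ satisfies $[z]\subseteq x+[-m,m]e$.*

*Proof.* a) The first two claims follow from Lemma 2.1 c) and the uniqueness in Lemma 4.1. For $x=P(y)$ and $x'=P(y')$ we have $\|x-x'\|\le\max\{\beta\|x-x'\|,\|y-y'\|\}$, which gives the third.

b) Put $y:=\operatorname{mid}[z]$ and $E:=Z-X$. Then

$$E_{i,+}+E_{i,-}=d([z_i])\le2m,\qquad E_{i,\sigma}-E_{i,-\sigma}=2\sigma(y_i-x_i). \tag{8}$$

Let $\mu=E_p$, with $p=(i,\sigma)$, be the largest component of $E$. Suppose that $\mu>m$.

Case 1: $p$ satisfies (ii). Then $\mu=\overline z_i-x_i\le m$, a contradiction.

Case 2: $p$ satisfies (i). By (8), $E_{i,-\sigma}\le2m-\mu<\mu$, so $\sigma(y_i-x_i)>0$. Then (6) forces $x_i=f_i^\sigma(x)$, that is, $X_p=F_p(X)$. Since $Z\le X+\mu e$, Lemma 2.1 b) gives

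$$\mu=Z_p-X_p\le F_p(Z)-F_p(X)\le\beta\mu .$$

This is impossible for $\mu>0$.

Hence $E\le me$, which is the claim. □

**Remark 4.1.** Part a) shows in particular that $\Sigma$ is contractible. It is an instance of the theory of nonexpansive multifunctions on hyperconvex spaces, see [18] and [9]. What we need below is part b) together with the polynomial-time evaluation of $P$.

### 4.2. The total step method with intersection in a trial box

Let $[u]$ be an interval vector that contains a known solution $x^0\in\Sigma$ in its interior. The box $[u]$ may reach outside the nonnegative orthant, and it need not contain $\Sigma$. We consider the total step method with intersection from [2]:

$$(TI)\qquad [t^0]:=\max\{o,[u]\},\qquad [t^{k+1}]:=[t^k]\cap f([t^k]).$$

**Lemma 4.2.** *The iterates of $(TI)$ contain $x^0$ and converge to an interval vector $[t]$. Its endpoint vector is the unique solution of*

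$$T=\min\{U,F(T)\}. \tag{9}$$

*For rational data, $[t]$ can be computed exactly in polynomial time.*

*Proof.* Since $X^0\le F(X^0)$, induction gives $X^0\le T^{k+1}\le T^k$. So the limit exists. The vectors $F(T^k)$ decrease, hence $T^{k+1}=\min\{T^0,F(T^k)\}$, and in the limit $T=\min\{T^0,F(T)\}$. This is (9), because $T^0_{i,+}=U_{i,+}$, $T^0_{i,-}=\min\{0,U_{i,-}\}$ and $F_{i,-}\le0$. The right-hand side of (9) is a contraction, so the solution is unique.

Using $X^0\le T\le T^0$ and $X^0_{i,+}\ge0$, we can rewrite the equation for $T$ as

$$T=\min\{T^0,\max\{X^0,G(T)\}\}.$$

Thus $V:=T-X^0$ solves a system (6) of order $2n$, with $y=T^0-X^0$, $g^+(V)=G(X^0+V)-X^0$ and $g^-=0$. These functions satisfy (5), so Lemma 4.1 applies. □

We define

$$K:=\{p\in J:\ T_p=U_p\},\qquad N:=\{(i,+):\ \overline t_i=0\}.$$

The set $K$ lists the faces of $[u]$ that $[t]$ touches. It is disjoint from $N$, since $\overline u_i>x_i^0\ge0$. If $p=(i,+)\notin N$, then $0<T_p\le F_p(T)$, so $G_p(T)>0$. By monotonicity,

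$$F_p(Z)=G_p(Z)\qquad\text{for } p=(i,+)\notin N\ \text{ and all } Z\ge T. \tag{10}$$

For these indices the nonconvex condition $Z_p\le F_p(Z)$ is therefore linear on the boxes $[z]\supseteq[t]$. For $q\in K$ we consider the following linear program in $W\in\mathbf R^J$:

$$(LP_q)\qquad\begin{cases}\text{maximize } W_q\ \text{ subject to } W\ge o \text{ and}\\ W_{i,+}+W_{i,-}\le W_q, & i=1,\dots,n,\\ T_{i,-}+W_{i,-}\le0, & i=1,\dots,n,\\ T_p+W_p\le G_p(T+W), & p\in J\setminus N.\end{cases}$$

By (9) and (10), $W=o$ is feasible. Every feasible $W$ satisfies $W\le W_qe$, hence $T_q+W_q\le G_q(T)+\beta W_q$. So the optimum is finite. Let $m$ be the largest of the optimal values for $q\in K$, and let $m:=0$ if $K=\emptyset$.

**Theorem 4.2.** *a) $\Sigma\subseteq[t]+[-m,m]e$.*

*b) Assume $m>\|d([t])\|$. Let $W$ be feasible for $(LP_q)$ with $W_q=m$, and let $[z]$ have the endpoint vector $Z:=T+W$. Then the solution $x:=P(\operatorname{mid}[z])$ satisfies $X_q\ge U_q$. That is, $x$ lies on or beyond the face $q$ of $[u]$.*

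*Proof.* a) Let $x\in\Sigma$. Put $Z:=\max\{X,T\}$, $W:=Z-T$ and $\mu:=\max_pW_p$. We have to show $\mu\le m$, and we may assume $\mu>0$.

From $X\le F(X)$, $T\le F(T)$ and monotonicity we get $Z\le F(Z)$. For $p\notin K$, (9) gives $T_p=F_p(T)$, and therefore

$$W_p\le F_p(Z)-F_p(T)\le\beta\mu<\mu .$$

So $\mu=W_q$ for some $q\in K$.

The number $x_i$ cannot lie both above and below $[t_i]$. Hence one of $W_{i,+}$ and $W_{i,-}$ vanishes, and their sum is at most $W_q$. The last two groups of constraints follow from $Z\le F(Z)$, the definition of $F_{i,-}$, and (10). Thus $W$ is feasible for $(LP_q)$, and $\mu\le m$.

b) The constraints give $\underline z\ge o$ and $d([z_i])\le d([t_i])+m\le2m$. They also give $Z_p\le F_p(Z)$ for $p\notin N$. For $p=(i,+)\in N$ we have $\overline z_i=W_p\le m$. So Theorem 4.1 b) applies, and

$$X_q\ge Z_q-m=T_q=U_q .\qquad\square$$

### 4.3. The method

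Let $0<\varepsilon\le1$ and $\eta:=\varepsilon/9$. If $\delta=0$, then $\Sigma=\{\hat x\}$ by Theorem 3.1 b), and we return $S:=\{\hat x\}$ and $[x^\varepsilon]:=\hat x$. Otherwise we proceed as follows.

**Method $(E)$.** Put $S:=\{\hat x,\check x\}$, $x^0:=\hat x$, and $k_p:=0$ for all $p\in J$.

1. Define $[u]$ by $U_p:=\hat X_p+\eta\delta(1+\eta)^{k_p}$ for $p\in J$.
2. Compute $[t]$ and $m$ as in Section 4.2.
3. If $m\le\|d([t])\|$, return $S$ and $[x^\varepsilon]:=([t]+[-m,m]e)\cap[x^*]$.
4. Otherwise compute $q$ and $x$ as in Theorem 4.2 b). Add $x$ to $S$, increase $k_q$ by one, and go to step 1.

**Theorem 4.3.** *Let $[A]$ be an H-matrix with positive diagonal and let $[b]$ be any interval vector. Let the norm and $\beta$ belong to an admissible vector $v$, and let $0<\varepsilon\le1$. Then the following holds.*

*a) Method $(E)$ stops after $O\big(\frac n\varepsilon\log\frac{2}{\varepsilon(1-\beta)}\big)$ passes.*

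*b) Its output satisfies $S\subseteq\Sigma\subseteq[x^\varepsilon]\subseteq[x^*]$ and*

$$\|d([x^\varepsilon])\|\le(3+\varepsilon)\operatorname{diam}S\le(3+\varepsilon)\operatorname{diam}\Sigma .$$

*c) If $[A]$, $[b]$, $v$ and $\varepsilon$ are rational, the method runs, in exact arithmetic, in time polynomial in their encoding length and $1/\varepsilon$.*

*Proof.* a) Suppose that step 4 raises $k_q$ from $k$ to $k+1$. By Theorems 4.2 b) and 3.1 b),

$$\eta\delta(1+\eta)^k\le X_q-\hat X_q\le\frac{\delta}{1-\beta}. \tag{11}$$

So each of the $2n$ counters is at most $1+\log_{1+\eta}\frac1{\eta(1-\beta)}$. Every pass except the last raises a counter.

b) The inclusions follow from Theorems 4.1 a), 4.2 a) and 2.1. Consider the last pass. For each $p\in J$ there is an $x\in S$ with

$$U_p-\hat X_p\le\eta\delta+(1+\eta)(X_p-\hat X_p). \tag{12}$$

Indeed, if $k_p=0$ we take $x=\hat x$. Otherwise we take the solution that caused the last increase of $k_p$ and use the left inequality in (11).

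We add (12) for $p=(i,+)$ and $p=(i,-)$. Since $\hat X_{i,+}+\hat X_{i,-}=0$ and $\delta\le\operatorname{diam}S$, we get

$$d([u_i])\le2\eta\delta+(1+\eta)\operatorname{diam}S\le(1+3\eta)\operatorname{diam}S .$$

The stopping rule and $[t]\subseteq[u]$ now give

$$\|d([x^\varepsilon])\|\le\|d([t])\|+2m\le3\|d([u])\|\le(3+\varepsilon)\operatorname{diam}S .$$

c) The number $\beta$ is rational and of polynomial length, so $\log\frac1{1-\beta}$ is polynomially bounded. By the proof of a), the same holds for the number of passes and for the counters. Each pass depends on the earlier ones only through the counters. Hence $U$ has polynomial length in every pass.

A pass consists of one application of Lemma 4.2, at most $2n$ linear programs, and at most one evaluation of $P$. Optimal solutions of the linear programs can be found in polynomial time [17].

The vectors $\hat x$ and $\check x$ are obtained by applying Lemma 4.1 to the two point problems. Finally, take $U=\hat X+\frac{\delta}{1-\beta}e$. By Theorem 3.1 b), $X^*$ then solves (9), so Lemma 4.2 yields $[x^*]$. □

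## 5. Limits of polynomial-time enclosures

Consider finitely many equations $\xi_{i_k}\xi_{j_k}=\sigma_k$ in unknown signs $\xi_j=\pm1$, where $i_k\ne j_k$ and $\sigma_k=\pm1$. Let the equations carry rational weights $\omega_k\ge0$ with sum 1. Let $\kappa$ be the largest total weight of equations that can be satisfied simultaneously. By convexity,

$$\kappa=\max_{-e\le\xi\le e}\varphi(\xi),\qquad\text{where}\quad\varphi(\xi):=\frac12\sum_k\omega_k|\xi_{i_k}+\sigma_k\xi_{j_k}| ,$$

and the maximum is attained at a pair of sign vectors $\pm\xi$. We use two known results.

- **(H1)** For every small $\gamma>0$ it is NP-hard to distinguish $\kappa\ge\frac34-\gamma$ from $\kappa\le\frac{11}{16}+\gamma$ ([6], see also [14]).
- **(H2)** The Unique Games Conjecture [10] implies that for every $C'>1$ there is a $\gamma>0$ for which it is NP-hard to distinguish $\kappa\ge1-\gamma$ from $\kappa\le1-C'\gamma$ ([11]).

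In this section all data are rational, and $\|\cdot\|$ is the unweighted maximum norm. We call $[A]$ *dominant* if its diagonal is positive and $v=e$ is admissible.

**Theorem 5.1.** *It is NP-hard to compute an interval vector $[x]\supseteq\Sigma$ with any one of the following guarantees.*

*a) $\|d([x])\|\le C\operatorname{diam}\Sigma$ for dominant $[A]$, where $1\le C<21/20$ is fixed.*

*b) $d([x_i])\le C\max_{y,z\in\Sigma}|y_i-z_i|$ for all $i$ and dominant $[A]$, where $C\ge1$ is any constant.*

*c) $\|d([x])\|\le C\operatorname{diam}\Sigma$ for all H-matrices $[A]$ with positive diagonal, where $C\ge1$ is any constant.*

*Proof.* a) Fix a rational $\theta\in[\frac12,1)$. We write down an LCP in fixed point form, with the unknowns $x_0$, $y_j$ and $z_k^\pm$:

$$\begin{aligned} y_j&=\max\{0,\ 2+\theta\xi_jx_0\},\qquad \xi_j\in[-1,1],\\ z_k^\pm&=\max\Big\{0,\ \pm\frac\theta2\big((y_{i_k}-2)+\sigma_k(y_{j_k}-2)\big)\Big\},\\ x_0&=\max\Big\{0,\ 1+\frac\theta2\sum_k\omega_k(z_k^++z_k^-)\Big\}.\end{aligned}$$

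Each $\xi_j$ occurs in exactly one entry. So this is a problem with an interval matrix, and that matrix is dominant with $\beta=\theta$. Substitution shows that the unique solution for given $\xi$ is

$$x_0=\frac1{1-\theta^3\varphi(\xi)/2}\in[1,2),\qquad y_j=2+\theta\xi_jx_0,\qquad z_k^\pm=\max\Big\{0,\pm\frac{\theta^2x_0}2(\xi_{i_k}+\sigma_k\xi_{j_k})\Big\}.$$

Put $\tau(\kappa):=1/(1-\theta^3\kappa/2)$. On $\Sigma$, the unknowns $x_0$ and $z_k^\pm$ lie in $[0,\tau(\kappa)]$, and $|y_j-2|\le\theta\tau(\kappa)$. The two extreme values of $y_j$ are attained at optimal sign vectors $\pm\xi$. Since $2\theta\ge1$, it follows that

$$\operatorname{diam}\Sigma=2\theta\,\tau(\kappa).$$

Let $\tau_0:=\tau(\frac{11}{16}+\gamma)$ and $\tau_1:=\tau(\frac34-\gamma)$. As $\theta\to1$ and $\gamma\to0$, the ratio $\tau_1/\tau_0$ tends to $21/20$. We fix $\theta$ and $\gamma$ with $\tau_1>C\tau_0$. Then $\|d([x])\|$ separates the two cases of (H1).

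b) Take $\theta=\frac12$ and $\gamma=\frac1{100}$, so that $1<\tau_0<\tau_1$. We add the unknown

$$w=\max\{0,L(x_0-\tau_0)\},\qquad L>0 .$$

If $\kappa\le\frac{11}{16}+\gamma$, then $w=0$ on $\Sigma$. If $\kappa\ge\frac34-\gamma$, then $w$ takes the value 0 (for $\xi=o$) and a value of at least $L(\tau_1-\tau_0)$. For $L=\frac12$ the matrix is dominant, and the guarantee forces the enclosure of $w$ to have diameter zero exactly in the first case.

c) For every $L$ the matrix in b) is an H-matrix: give $w$ the weight $2L$ and all other unknowns the weight 1. In the first case $\operatorname{diam}\Sigma\le4$, and in the second $\operatorname{diam}\Sigma\ge L(\tau_1-\tau_0)$. It suffices to take $L>4C/(\tau_1-\tau_0)$. □

We compare this with the linear solution set

$$\Sigma_{\rm lin}:=\{x:\ Ax+b=o\text{ for some }A\in[A],\ b\in[b]\}.$$

**Theorem 5.2.** *Assume the Unique Games Conjecture, and let $C\ge1$ be any constant. For dominant $[A]$ it is NP-hard to compute an interval vector $[x]\supseteq\Sigma_{\rm lin}$ with $\|d([x])\|\le C\operatorname{diam}\Sigma_{\rm lin}$.*

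*Proof.* For rational $\theta\in[\frac12,1)$ and $\xi_j,\zeta_k\in[-1,1]$ consider the system

$$y_j=\theta\xi_jx_0,\qquad z_k=\frac\theta2(y_{i_k}+\sigma_ky_{j_k}),\qquad x_0=1+\theta\sum_k\omega_k\zeta_kz_k .$$

Its interval matrix is dominant. We obtain $x_0=1/(1-\theta^3\psi)$, where

$$\psi:=\frac12\sum_k\omega_k\zeta_k(\xi_{i_k}+\sigma_k\xi_{j_k})\in[-\kappa,\kappa].$$

Thus $0<x_0\le1/(1-\theta^3\kappa)$ and $|y_j|,|z_k|\le\theta x_0$. The value $\psi=\kappa$ is attained at a pair of sign vectors $\pm(\xi,\zeta)$. Therefore

$$\operatorname{diam}\Sigma_{\rm lin}=\frac{2\theta}{1-\theta^3\kappa}. \tag{13}$$

We apply (H2) with $C'=3C$ and choose $\theta$ with $\theta^3\ge1-\gamma$. The denominator in (13) is at most $2\gamma$ in the first case and at least $3C\gamma$ in the second. So $\|d([x])\|$ separates the two cases. □

**Remark 5.1.** Formula (13) needs no conjecture, so hardness gaps for $1-\kappa$ carry over to linear systems. With Theorem 1 and Corollary 2 of [14] and $\theta$ close to 1, the conclusion of Theorem 5.2 holds unconditionally for $C\le1.48$.

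## 6. Examples

In both examples $v=e$.

*Example 6.1.* Let $n=3$ and $0<\gamma<1$, and read indices modulo 3. Let

$$a_{ii}=1,\qquad a_{i,i+1}=-(1-\gamma),\qquad a_{i,i+2}=\gamma-\gamma^2,\qquad [b_i]=[-1,0].$$

Then $\beta=1-\gamma^2$, and substitution shows $[x_i^*]=[0,1/\gamma]$.

Every $x\in\Sigma$ satisfies $x_i\le x_{i+1}+1$. If a component of $x$ vanishes, this gives $\|x\|\le2$. Otherwise $Ax+b=o$, and adding the three equations shows that the mean of the components is at most $1/(2\gamma-\gamma^2)$. The largest component exceeds the mean by at most 1. In both cases

$$\|x\|\le1+\frac1{2\gamma-\gamma^2}.$$

Hence the overestimation of the norm tends to 2 as $\gamma\to0$.

*Example 6.2.* Let $0<\beta<1$, $L\ge1/(1-\beta)$ and

$$A=\begin{pmatrix}1&\beta\\-\beta&1\end{pmatrix},\qquad [b]=-L\,Ae+[-1,1]e .$$

The smallest enclosure of $\Sigma$ and the limit $[x^*]$ are squares with centre $Le$. Their radii are

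$$r_0=\frac{1+\beta}{1+\beta^2}\qquad\text{and}\qquad\frac1{1-\beta}=\|\langle A\rangle^{-1}\|,$$

respectively. So $[x^*]$ overestimates the diameter by the factor $(1+\beta^2)/(1-\beta^2)$, which is unbounded.

We apply Theorem 4.2 with $x^0=Le$ and $[u]=Le+[-r,r]e$, where $0<r<1/(1-\beta)$. Then $[t]=[u]$, $K=J$ and $N=\emptyset$. Put $\alpha:=1-(1-\beta)r$. For $q=(1,+)$ the constraints of $(LP_q)$ give

$$W_{1,-}=0,\qquad W_{2,-}\le\alpha+\beta W_{1,-},\qquad W_{1,+}\le\alpha+\beta W_{2,-}.$$

An optimal solution is $W_{1,+}=(1+\beta)\alpha$, $W_{2,-}=\alpha$, $W_{1,-}=W_{2,+}=0$. The other three programs have the same value, so $m=(1+\beta)\alpha$.

Now let $\beta=0.99$. Then $r_0\approx1.005$, whereas $[x^*]$ has radius 100.

For $r=0.5$ we get $m=1.98005>2r$, so part b) of Theorem 4.2 applies. It yields the solution $x\approx Le+(0.990,\,-0.020)^T$, which lies well outside the trial box.

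For $r=1.01$ we get $m=1.969901\le2r$, so the stopping rule is met. Part a) yields an enclosure of radius $r+m<2.98$.

**Final remark.** For the matrices and norms of Theorem 4.3, the infimum of the factors attainable in polynomial time lies between $21/20$ and 3, unless P = NP. We have not determined it. Method $(E)$ has been analysed in exact arithmetic only, and a version with directed rounding remains to be worked out.

## References

[1] Alefeld, G., Herzberger, J.: Introduction to interval computations. Academic Press, New York 1983.

[2] Alefeld, G., Schäfer, U.: Iterative methods for linear complementarity problems with interval data. Computing *70*, 235–259 (2003).

[3] Alefeld, G., Wang, Z., Shen, Z.: Enclosing solutions of linear complementarity problems for H-matrices. Reliable Computing *10*, 423–435 (2004).

[4] Chen, X., Xiang, S.: Perturbation bounds of P-matrix linear complementarity problems. SIAM J. Optim. *18*, 1250–1265 (2007).

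[5] Cottle, R. W., Pang, J. S., Stone, R. E.: The linear complementarity problem. Academic Press, Boston 1992.

[6] Håstad, J.: Some optimal inapproximability results. J. ACM *48*, 798–859 (2001).

[7] Hladík, M.: Stability of the linear complementarity problem properties under interval uncertainty. arXiv:1908.07925 (2019).

[8] Jafarpour, S., Abate, M., Davydov, A., Bullo, F., Coogan, S.: Robustness certificates for implicit neural networks: a mixed monotone contractive approach. arXiv:2112.05310 (2021).

[9] Khamsi, M. A., Kirk, W. A., Martinez Yañez, C.: Fixed point and selection theorems in hyperconvex spaces. Proc. Amer. Math. Soc. *128*, 3275–3283 (2000).

[10] Khot, S.: On the power of unique 2-prover 1-round games. Proc. 34th ACM Symposium on Theory of Computing, 767–775 (2002).

[11] Khot, S., Kindler, G., Mossel, E., O'Donnell, R.: Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput. *37*, 319–357 (2007).

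[12] Kreinovich, V., Lakeyev, A., Rohn, J., Kahl, P.: Computational complexity and feasibility of data processing and interval computations. Kluwer, Dordrecht 1998.

[13] Ma, H., Xu, J., Huang, N.: An iterative method for a system of linear complementarity problems with perturbations and interval data. Appl. Math. Comput. *215*, 175–184 (2009).

[14] Martinsson, B.: On the NP-hardness approximation curve for Max-2Lin(2). arXiv:2408.04832 (2024).

[15] Neumaier, A.: Overestimation in linear interval equations. SIAM J. Numer. Anal. *24*, 207–214 (1987).

[16] Pang, J. S., Chandrasekaran, R.: Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. Math. Programming Study *25*, 13–27 (1985).

[17] Schrijver, A.: Theory of linear and integer programming. Wiley, Chichester 1986.

[18] Sine, R.: Hyperconvexity and nonexpansive multifunctions. Trans. Amer. Math. Soc. *315*, 755–767 (1989).
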